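\documentclass{svproc}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{url}

\renewcommand{\qed}{\hfill{\ \ \rule{2mm}{2mm}} \vspace{0.2in}}

\begin{document}
\mainmatter
\title{Fractional Graph Capacity Is Not Log-Convex: Limit Shapes below the Square Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limit Shapes of Fractional Graph Capacity}
\institute{}
\maketitle

\begin{abstract}
The fractional capacity~\(\Theta_\gamma(G)\) is the growth rate of the largest long codes that detect substitutions along the edges of a graph~\(G\) in a fraction~\(\gamma\) of the positions. We determine all limit shapes of the curve~\(\gamma \mapsto \log_n \Theta_\gamma(G)\) for connected graphs with~\(n \rightarrow \infty\) vertices, average degree~\(d = n^{\beta+o(1)}\) with~\(\beta>0,\) and Shannon capacity at most~\(n^{1+o(1)}/\sqrt{d}.\) The only constraints are monotonicity, the Gilbert-Varshamov bound and the Singleton recursion. On an interval of the form~\([\gamma_0,2\gamma_0]\) we determine the limit shapes with no condition on the degree or the Shannon capacity. In particular, the rate-distance function of a graph need not be convex: there are graphs for which~\(\Theta_{1/2}\) and~\(\Theta_{3/4}\) are both~\(n^{1/2+o(1)}\) while~\(\Theta_1 = n^{1/3+o(1)}.\) Our graphs are not vertex-transitive, and we do not settle convexity for Hamming spaces.

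\vspace{0.1in} \noindent \textbf{Key words:} Fractional graph capacity, Shannon capacity, rate-distance function, convexity, parity check codes.
\end{abstract}

\renewcommand\theequation{\arabic{section}.\arabic{equation}}
\setcounter{equation}{0}
\section{Introduction}\label{intro}
A graph~\(G\) on an alphabet of~\(n\) letters lists the substitutions that a channel can make. If at most a fraction~\(\gamma\) of the letters of a word are substituted, then the growth rate of the best error detecting codes is the fractional capacity~\(\Theta_\gamma(G).\) For~\(\gamma=1\) this is the Shannon capacity~\(\Theta(G)\)~\cite{shannon}, and for a complete graph its logarithm is the rate-distance function of the Hamming space.

Ganesan~\cite{ganesan} used a Gilbert-Varshamov argument and a Singleton recursion to prove, for connected graphs of average degree~\(d_{av},\) a slightly stronger form of
\begin{equation}\label{old_bds}
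\frac{n}{2\,d_{av}^{\gamma}} \leq \Theta_\gamma(G) \leq n\left(\frac{\Theta(G)}{n}\right)^{\gamma}.
\end{equation}
The same tradeoff had been studied by Dalai and Polyanskiy~\cite{dp} for cycles, and by Cullina, Dalai and Polyanskiy~\cite{cdp}, who gave bounds in terms of the fractional chromatic number and, for symmetric graphs, the Lov\'asz number. The two sides of~(\ref{old_bds}) can differ by a power of~\(n.\) We ask which curves actually occur between them.

\subsection*{Parity Check Codes over Distance Graphs}
Haemers~\cite{haemers} and Alon~\cite{alon} showed that two graphs used together can carry more information than their separate capacities suggest. Alon's example uses the graphs of Frankl and Wilson~\cite{fw} for two different primes. Alon and Lubetzky~\cite{al_priv} used many primes to prescribe which subfamilies of a family of graphs benefit in this way. These constructions use repetition codes, and every position may be corrupted.

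Our first result shows that the benefit survives, with arbitrarily small loss, when only a fraction of the positions are corrupted and nobody knows which. One new ingredient is a quadratic identity satisfied by the words of a Reed-Solomon code of rate at most one half. It allows these codes to take the place of repetition codes.

\subsection*{Limit Shapes of the Fractional Capacity}
Write~\(\Theta_\gamma(G) = n^{1-\xi(\gamma)+o(1)}\) and~\(d_{av} = n^{\beta+o(1)}\) with~\(\beta>0.\) The redundancy~\(\xi(\gamma)\) is nondecreasing. The arguments behind~(\ref{old_bds}) show that~\(\xi(\gamma)/\gamma\) is nonincreasing and at most~\(\beta.\) Our main result is that \emph{every} such function with~\(\xi(1) \geq \beta/2\) occurs.

The last condition says that~\(\Theta(G) \leq n^{1+o(1)}/\sqrt{d_{av}}.\) By Lov\'asz's bound~\cite{lovasz}, it holds for all regular graphs whose least eigenvalue has absolute value at most~\(d_{av}^{1/2+o(1)}.\) We do not know whether it can be removed. We prove that its removal would produce graphs with independence number~\(n^{o(1)}\) and Shannon capacity above~\(n^{1/2+c}\) for a constant~\(c>0.\) To our knowledge no such graphs are known; see~\cite{ao,al_powers,kl} for related results.

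For complete graphs the rate-distance function is continuous~\cite{manin}, and whether it is convex is an old question (see~\cite{tvn}). The upper bound in~(\ref{old_bds}) is the convexity inequality for the chord from~\(\gamma=0\) to~\(\gamma=1,\) and the same recursion handles every chord that starts at zero. Our result shows that for general graphs convexity fails by a power of~\(n.\)

Section~\ref{sec_codes} constructs the codes. Section~\ref{sec_shapes} states and proves the characterization of limit shapes and then discusses the square root threshold.

\setcounter{equation}{0}
\section{Parity Check Codes over Distance Graphs}\label{sec_codes}
We write~\(\alpha\) and~\(\chi\) for the independence and chromatic numbers. In a strong product~\(G_1 \boxtimes \cdots \boxtimes G_r,\) two distinct words are adjacent if in each position their letters are equal or adjacent. Powers~\(G^r\) are always strong powers. Following~\cite{ganesan}, we let~\(G(r,k)\) be the spanning subgraph of~\(G^r\) that keeps the edges between words differing in at most~\(k\) positions. A stable set of~\(G(r,k)\) is a code that detects~\(k\) errors. For~\(0<\gamma \leq 1\) we put
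\begin{equation}\label{ar_def}
a_r(G,\gamma) := \alpha\big(G(r,\lceil \gamma r\rceil)\big)^{1/r}.
\end{equation}

Let~\(N \geq 2\) and~\(m \geq 1\) be integers and let~\(q := N^m.\) For a set~\(F\) of primes, the \emph{distance graph}~\(\Lambda(F)\) has vertex set~\(\{0,\ldots,N-1\}^m.\) Distinct vertices~\(\mathbf{x},\mathbf{y}\) are adjacent if some prime in~\(F\) divides the squared Euclidean distance~\(\|\mathbf{x}-\mathbf{y}\|^2.\)

We call a finite set~\({\cal P}\) of primes~\(U\)-\emph{dissociated} if the only integers~\((s_p)_{p \in {\cal P}}\) with
\[p \mid s_p, \qquad |s_p| \leq U, \qquad \sum_{p \in {\cal P}} s_p = 0\]
are~\(s_p = 0\) for all~\(p.\)

Let~\(K,h,t\) be integers with
\begin{equation}\label{kht}
1 \leq t \leq h \leq \min(2t,K).
\end{equation}
Define a set~\(T \subseteq \mathbb{Z}_K\) of size~\(t\) as follows. If~\(2t \leq K,\) then~\(T := \{0,1,\ldots,t-1\}.\) If~\(2t>K,\) then~\(T\) is the complement of~\(\{2j : 0 \leq j < K-t\},\) so that no two residues outside~\(T\) are cyclically consecutive.

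Given pairwise disjoint finite sets of primes~\(P_*\) and~\(P_x,\) \(x \in \mathbb{Z}_K,\) we set for~\(i \in \mathbb{Z}_K\)
\begin{equation}\label{hi_def}
F_i := \bigcup_{x \,:\, i \in T+x} P_x, \qquad H_i := \Lambda(F_i)^{2(h-t)} \boxtimes \Lambda(F_i \cup P_*)^{2t}.
\end{equation}
We refer to the~\(2h\) factors of~\(H_i\) as its \emph{pieces}. The first~\(2(h-t)\) pieces are \emph{plain} and the other~\(2t\) are \emph{starred}.

\begin{theorem}\label{thm_codes}
For every~\(0<\epsilon<1\) and every integer~\(K \geq \epsilon^{-3}\) there are positive integers~\(N \geq 2,C\) and~\(M,\) with~\(M\) divisible by~\(2 \cdot K!,\) such that the following holds. Let~\(m \geq 1,\) let~\(h,t\) satisfy~(\ref{kht}), and suppose that~\(P_* \cup \bigcup_x P_x\) is~\(Cm\)-dissociated. Let~\(G\) be the disjoint union of the~\(K\) graphs~\(H_i^{M/(2h)},\) each of which has~\(v := q^M\) vertices. Then
\begin{equation}\label{code_bd}
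\liminf_{r \rightarrow \infty} a_r(G,\gamma) \geq v^{1-\frac{t}{K}-5\epsilon}
\end{equation}
for all~\(0<\gamma<\frac{h}{K}-\epsilon.\) If~\(h=K,\) then~(\ref{code_bd}) holds for all~\(0<\gamma \leq 1.\)
\end{theorem}
Thus a redundancy of about~\(t/K\) detects a fraction of errors close to~\(h/K,\) which may be twice as large.

\subsection*{Proof of Theorem~\ref{thm_codes}}
We build proper colourings and take a large colour class as the code. Step~1 treats a block of~\(K\) letters whose corrupted positions are known. Step~2 removes this knowledge, and Step~3 passes to long words over a fixed alphabet.

\emph{\underline{Step 1 (Known error positions)}}: We claim that there are integers~\(C_0 \geq 2\) and~\(C_1 \geq 1,\) depending only on~\(K,\) with the following property. If the primes are~\(2K^2C_1N^2m\)-dissociated, then for every~\(J \subseteq \mathbb{Z}_K\) of size~\(h,\)
\begin{equation}\label{known}
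\chi\left(\boxtimes_{i \in J} H_i\right) \leq (C_0N)^{2thm}.
\end{equation}

This product has~\(2h^2\) pieces, of which~\(2th\) are starred and~\(2h(h-t)\) are plain. A vertex is a list~\((\mathbf{x}_z)\) with one vector for each piece~\(z.\) We colour it by the values of~\(2th\) parity checks~\(\sum_z \lambda_z \mathbf{x}_z \in \mathbb{Z}^m,\) chosen below. Their coefficients are integers bounded in terms of~\(K,\) so each check takes at most~\((C_0N)^m\) values. It remains to choose the checks so that the colouring is proper.

Suppose that two adjacent vertices have the same colour. Their difference~\((\mathbf{e}_z)\) is nonzero and all checks vanish on it. Whenever~\(\mathbf{e}_z \neq 0,\) choose a prime~\(p(z)\) in the prime set of the piece~\(z\) that divides~\(\|\mathbf{e}_z\|^2.\) Since~\(\|\mathbf{e}_z\|^2 \leq N^2m\) and the primes are dissociated, for any integers~\(|c_z| \leq C_1\) we have
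\begin{equation}\label{split}
\sum_z c_z\|\mathbf{e}_z\|^2 = 0 \quad \Longrightarrow \quad \sum_{z \,:\, p(z)=p} c_z\|\mathbf{e}_z\|^2 = 0 \ \text{ for every prime } p.
\end{equation}

\emph{Case I (\(2t \leq K\)):} Let~\(W := \{t,t+1,\ldots,K-t\} \subseteq \mathbb{Z}_K.\) If~\(i'-i \in W,\) then no translate of~\(T\) contains both~\(i\) and~\(i',\) and so~\(F_i \cap F_{i'} = \emptyset.\) Form the bipartite graph on two copies of~\(J\) in which~\(i\) on the left is joined to~\(i'\) on the right when~\(i'-i \in W.\)

This graph has a matching of size~\(2(h-t).\) By K\H{o}nig's theorem it is enough to show that every vertex cover has at least this size. Let~\(I,I'\) be the sets of left and right vertices outside a cover. If one of them is empty, the cover has size at least~\(h \geq 2(h-t).\) Otherwise~\(I+W\) is disjoint from the nonempty set~\(I'.\) Adding~\(\{0,1\}\) to a nonempty proper subset of~\(\mathbb{Z}_K\) increases its size, so~\(\#(I+W) \geq \#I+K-2t.\) Hence~\(\#I+\#I' \leq 2t\) and the cover has size at least~\(2h-2t.\)

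Split the pieces of each~\(H_i\) into~\(h\) left pieces and~\(h\) right pieces, with all plain pieces on the left. This is possible because~\(2(h-t) \leq h.\) For each edge~\((i,i')\) of the matching, pair the left pieces of~\(H_i\) with the right pieces of~\(H_{i'}.\) We obtain~\(2h(h-t)\) disjoint pairs, as many as there are plain pieces, and each pair has at most one plain piece. We can therefore add a different unpaired plain piece to each pair that has none. This gives~\(2h(h-t)\) disjoint \emph{groups}, each containing a pair and a plain piece.

As checks we take~\(\mathbf{x}_z\) for each piece outside the groups, and in each group the differences between one fixed member and the others. Their number is~\(2h^2-2h(h-t) = 2th.\) Now~\((\mathbf{e}_z)\) vanishes outside the groups and is constant on each group, so it is a nonzero constant on some group. By~(\ref{split}), all pieces of that group have the same prime~\(p(z).\) This prime is not in~\(P_*,\) because the group has a plain piece. So it lies in~\(F_i \cap F_{i'}\) for an edge~\((i,i')\) of the matching, a contradiction.

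\emph{Case II (\(2t>K\)):} Label the pieces of~\(H_i\) by the integers~\(z \in \{1,\ldots,2hK\}\) with~\(z \equiv i \pmod K,\) and put~\(\mathbf{x}_z = \mathbf{e}_z = 0\) when the residue of~\(z\) is not in~\(J.\) We use the Reed-Solomon checks
\[\sum_z z^b\,\mathbf{x}_z, \qquad 0 \leq b<2th.\]
Any~\(2th\) columns of this Vandermonde matrix are independent, so more than~\(2th\) of the~\(\mathbf{e}_z\) are nonzero. Hence~\(\mathbf{e}_{z_0} \neq 0\) for some plain piece~\(z_0.\) Let~\(x\) be the residue with~\(p(z_0) \in P_x\) and put
\[E := \{z : z \bmod K \notin T+x\}, \qquad \ell := \#E = 2hK-2th.\]
Then~\(\ell \geq 1\) and~\(z_0 \notin E.\) By~(\ref{hi_def}), no piece in~\(E\) has~\(p(z_0)\) in its prime set.

By Lagrange interpolation, for every finite set~\(Y \subset \mathbb{Z}\) and every polynomial~\(g\) of degree at most~\(\#Y-2,\)
\begin{equation}\label{lagr}
\sum_{z \in Y} \frac{g(z)}{\pi_Y(z)} = 0, \qquad \text{where } \pi_Y(z) := \prod_{y \in Y \setminus \{z\}} (z-y).
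\end{equation}
Write~\(\pi\) for~\(\pi_Y\) with~\(Y = \{1,\ldots,2hK\}.\) By~(\ref{lagr}) and a dimension count, the rational solutions of the scalar check equations are the vectors~\((f(z)/\pi(z))_z\) with~\(\deg f<\ell.\) Therefore~\(\mathbf{e}_z = \mathbf{f}(z)/\pi(z)\) for a vector~\(\mathbf{f}\) of~\(m\) such polynomials.

No two points of~\(E\) are consecutive in the cyclic order of~\(\{1,\ldots,2hK\}.\) Choose one point from each of the~\(\ell\) cyclic gaps of~\(E,\) taking~\(z_0\) from its own gap, and call the resulting set~\(E'.\) Apply~(\ref{lagr}) to~\(Y = E \cup E'\) and~\(g = \|\mathbf{f}\|^2,\) whose degree is at most~\(2\ell-2.\) In increasing order, the points of~\(Y\) alternate between~\(E\) and~\(E'\) and the signs of~\(\pi_Y\) alternate as well. After clearing denominators we get
\begin{equation}\label{quad}
\sum_{z \in E'} c_z\|\mathbf{e}_z\|^2 - \sum_{z \in E} c_z\|\mathbf{e}_z\|^2 = 0,
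\end{equation}
with positive integers~\(c_z\) that depend only on~\(K,h\) and~\(Y.\) Let~\(C_1\) bound these integers over all choices of~\(h\) and~\(Y.\) The terms of~(\ref{quad}) with~\(p(z) = p(z_0)\) all belong to the first sum, and one of them is positive. This contradicts~(\ref{split}) and proves~(\ref{known}).

We now fix~\(N\) with~\(N^{\epsilon} \geq C_0\) and put~\(C := 2K^2C_1N^2.\) The graph~\(H'_i := H_i^{K!/h}\) has~\(u := q^{2 \cdot K!}\) vertices. Taking products of colourings in~(\ref{known}), we get
\begin{equation}\label{known2}
\chi\left(\boxtimes_{i \in J} H'_i\right) \leq u^{t(1+\epsilon)} \quad \text{ whenever } \#J = h.
\end{equation}

\emph{\underline{Step 2 (Unknown positions in a block)}}: We use a form of Simonyi's theorem~\cite{simonyi}, which he derived from the theorem of Gargano, K\"orner and Vaccaro~\cite{gkv}. We include a proof by chaining, a device also used in~\cite{hu}.

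Let~\(\Gamma_1,\Gamma_2\) be graphs on a common vertex set with proper colourings~\(c_1,c_2\) taking values in~\(\mathbb{Z}_Q.\) Colour the word~\((y_1,\ldots,y_L)\) by
\[\big(c_1(y_1),\ c_1(y_2)+c_2(y_1),\ \ldots,\ c_1(y_L)+c_2(y_{L-1}),\ c_2(y_L)\big).\]
This colouring is proper for~\(\Gamma_1^L,\) as we see from the first position where two adjacent words differ. It is proper for~\(\Gamma_2^L,\) as we see from the last such position. Thus~\(\chi(\Gamma_1^L \cup \Gamma_2^L) \leq Q^{L+1}.\) A power of a union of graphs contains the union of their powers. So by induction, any~\(Q\)-colourable graphs~\(\Gamma_0,\ldots,\Gamma_s\) on a common vertex set satisfy
\begin{equation}\label{chain}
\chi\left(\Gamma_0^{L^s} \cup \cdots \cup \Gamma_s^{L^s}\right) \leq Q^{(L+1)^s}.
\end{equation}

For~\(\#J = h\) let~\(\Gamma_J\) be the spanning subgraph of~\(\boxtimes_{i \in \mathbb{Z}_K} H'_i\) that keeps the edges whose ends agree outside~\(J.\) By~(\ref{known2}) its chromatic number is at most~\(u^{t(1+\epsilon)}.\) Apply~(\ref{chain}) to these graphs, listed with repetitions so that~\(s = 2^K.\) Choose~\(L\) with~\((1+1/L)^s \leq 1+\epsilon\) and put~\(D_1 := L^s.\) We obtain a colouring of the vertices of~\(\boxtimes_{i \in \mathbb{Z}_K} (H'_i)^{D_1}\) with at most
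\begin{equation}\label{block_col}
u^{t(1+\epsilon)^2D_1} \leq u^{(t+3\epsilon K)D_1}
\end{equation}
colours, in which adjacent vertices that differ in at most~\(h\) of their~\(K\) entries get different colours.

\emph{\underline{Step 3 (Long codes)}}: We distribute the parts of each letter over many blocks, as in the construction of Alon, Edmonds and Luby~\cite{ael}. Put~\(D_2 := \lceil 32K^2/\epsilon^2\rceil\) and~\(M := 2 \cdot K! \cdot D_1D_2.\) Then~\(H_i^{M/(2h)} = (H'_i)^{D_1D_2}\) and~\(v = u^{D_1D_2}.\)

Let~\(r = KB\) and index the positions by~\((i,b) \in \mathbb{Z}_K \times \{1,\ldots,B\}.\) Choose independent uniform permutations~\(\sigma_{j,i}\) of~\(\{1,\ldots,B\}\) for~\(1 \leq j \leq D_2\) and~\(i \in \mathbb{Z}_K.\) For each~\(j,\) the~\(B\) \emph{blocks}~\(\{(i,\sigma_{j,i}(b)) : i \in \mathbb{Z}_K\}\) partition the positions.

Fix a set~\(S\) of at most~\((h-\epsilon K)B\) positions. Call a block \emph{overloaded} if it has more than~\(h\) points of~\(S,\) and let~\(X\) count the overloaded blocks in all~\(D_2\) partitions. The number of points of~\(S\) in a given block is a sum of~\(K\) independent indicators with mean at most~\(h-\epsilon K.\) Chebyshev's inequality gives
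\[\mathbb{E}X \leq \frac{D_2B}{4\epsilon^2K} \leq \frac{\epsilon D_2B}{4}.\]
Swapping two values of one permutation changes~\(X\) by at most two. So when the~\(D_2KB\) values are exposed one at a time, the Doob martingale of~\(X\) has increments bounded by two. Azuma's inequality~\cite{as} gives
\[\mathbb{P}(X>\epsilon D_2B) \leq \exp\left(-\frac{(\epsilon D_2B/2)^2}{8D_2KB}\right) \leq e^{-KB}.\]
There are at most~\(2^{KB}\) sets~\(S,\) so we may fix permutations for which~\(X \leq \epsilon D_2B\) for all of them. If~\(h=K,\) then no block is overloaded, whatever the size of~\(S.\)

Consider the~\(v^r\) words with a vertex of~\((H'_i)^{D_1D_2}\) at each position~\((i,b).\) Split each letter into~\(D_2\) vertices of~\((H'_i)^{D_1},\) and give the~\(j^{th}\) of these to the block of the~\(j^{th}\) partition that contains the position. Colour each of the~\(D_2B\) blocks as in Step~2. By~(\ref{block_col}), some set~\({\cal C}\) of at least~\(v^{r(1-t/K-3\epsilon)}\) words has the same list of colours.

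Let~\(k := \lfloor (h-\epsilon K)B\rfloor,\) or~\(k := r\) if~\(h=K.\) Suppose that two words of~\({\cal C}\) are adjacent in~\(G(r,k)\) and let~\(S\) be the set of positions where they differ. By Step~2 they agree in every block that is not overloaded. So each closed neighbourhood in the graph induced on~\({\cal C}\) has size at most
\[2^{D_2B}\left(u^{KD_1}\right)^{\epsilon D_2B} \leq v^{2\epsilon r},\]
where we used~\(2 \leq u^{\epsilon}.\) A greedy choice gives a stable set of size at least~\(v^{r(1-t/K-5\epsilon)}.\) For a length that is not a multiple of~\(K,\) we append fewer than~\(K\) fixed letters. This proves~(\ref{code_bd}).~\(\qed\)

\setcounter{equation}{0}
\section{Limit Shapes of the Fractional Capacity}\label{sec_shapes}
Throughout this section~\(G\) has~\(n \geq 2\) vertices, average degree~\(d_{av}\) and maximum degree~\(\Delta.\)
\begin{definition}\label{def_cap}
For~\(0<\gamma \leq 1,\) the fractional capacity and the redundancy of~\(G\) are
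\[\Theta_\gamma(G) := \limsup_{r \rightarrow \infty} a_r(G,\gamma), \qquad \xi_G(\gamma) := 1-\frac{\log \Theta_\gamma(G)}{\log n}.\]
For~\(0<\beta \leq 1,\) a function~\(\xi : (0,1] \rightarrow [0,1]\) is~\(\beta\)-admissible if~\(\xi(\gamma)\) is nondecreasing and~\(\xi(\gamma)/\gamma\) is nonincreasing and at most~\(\beta.\)
\end{definition}
The logarithm of~\(\Theta_\gamma(G)\) is the rate-distance function of~\cite{dp,cdp}, and~\(\Theta_1(G) = \Theta(G).\) In~\cite{ganesan} the limit superior is replaced by a supremum over~\(r,\) with~\(\gamma r\) treated as an integer. Part~(b) below covers both conventions.

\begin{theorem}\label{thm_shapes}
Let~\(0<\beta \leq 1.\)

(a) Suppose that~\(\xi_G \rightarrow \xi\) pointwise along a sequence of connected graphs with~\(n \rightarrow \infty\) and~\(d_{av} \leq n^{\beta+o(1)}.\) Then~\(\xi\) is~\(\beta\)-admissible.

(b) Let~\(\xi\) be~\(\beta\)-admissible with~\(\xi(1) \geq \beta/2,\) and let~\(\eta>0.\) There are arbitrarily large connected graphs~\(G\) with~\(n^{\beta-\eta} \leq d_{av} \leq \Delta \leq n^{\beta+\eta}\) such that for all~\(0<\gamma \leq 1,\)
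\begin{equation}\label{shape_bds}
n^{1-\xi(\gamma)-\eta} \leq \liminf_{r \rightarrow \infty} a_r(G,\gamma) \leq \sup_{r \geq 1} a_r(G,\gamma) \leq n^{1-\xi(\gamma)+\eta}.
\end{equation}
In particular,~\(|\xi_G(\gamma)-\xi(\gamma)| \leq \eta\) for all~\(\gamma.\)
\end{theorem}

\noindent\emph{\underline{Remark 1 (Failure of convexity)}}: The function~\(\xi(\gamma) = \min\left(\gamma,\max\left(\frac{1}{2},\frac{2\gamma}{3}\right)\right)\) is~\(1\)-admissible and~\(\xi(1) = \frac{2}{3}.\) So there are connected graphs with
\[\Theta_{1/2}(G) = n^{1/2+o(1)}, \qquad \Theta_{3/4}(G) = n^{1/2+o(1)}, \qquad \Theta(G) = n^{1/3+o(1)}.\]
Convexity of~\(\log \Theta_\gamma(G)\) would require~\(\Theta_{3/4}(G) \leq \sqrt{\Theta_{1/2}(G)\,\Theta(G)}.\) This fails by a factor of~\(n^{1/12+o(1)}.\) The limiting rate can even be strictly concave on~\([\frac{1}{2},1]\): take~\(\xi(\gamma) = \min\left(\gamma,\frac{2}{5}(1+\gamma^2)\right).\)

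\emph{\underline{Remark 2 (Short intervals)}}: Let~\(0<\gamma_0 \leq \frac{1}{2}.\) A nonnegative function~\(\xi\) on~\([\gamma_0,2\gamma_0]\) is a limit of redundancies of connected graphs with~\(n \rightarrow \infty\) if and only if~\(\xi(\gamma)\) is nondecreasing and~\(\xi(\gamma)/\gamma\) is nonincreasing and at most one. No condition on the degree or the Shannon capacity is needed here.

Necessity follows from the proof of~(a) with~\(\beta=1.\) For sufficiency put~\(\beta := \xi(\gamma_0)/\gamma_0.\) If~\(\beta=0,\) then~\(\xi=0\) and paths will do, by~(\ref{old_bds}). Otherwise extend~\(\xi\) to~\((0,1]\) by keeping~\(\xi(\gamma)/\gamma\) constant on each side of the interval. The extension is~\(\beta\)-admissible and~\(\xi(1) = \xi(2\gamma_0)/(2\gamma_0) \geq \beta/2,\) so~(b) applies.

\emph{\underline{Remark 3 (The square root threshold)}}: There are graphs with independence number~\(O(\log n)\) and Shannon capacity at least~\(\sqrt{n}\)~\cite{ao}. We know of no graphs with independence number~\(n^{o(1)}\) whose capacity is a larger power of~\(n.\) The next result shows that the hypothesis~\(\xi(1) \geq \beta/2\) cannot be dropped from~(b) without producing such graphs.

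\begin{proposition}\label{prop_thr}
Let~\(0<a<b<\frac{1}{2}\) and consider the~\(1\)-admissible function~\(\xi(\gamma) = \min(\gamma,\max(a,b\gamma)).\) Suppose that~\(\xi_G \rightarrow \xi\) pointwise along a sequence of graphs with~\(n \rightarrow \infty.\) Then for every~\(0<\epsilon<1\) these graphs have induced subgraphs~\(G'\) with~\(\alpha(G')<n^{\epsilon}\) and~\(\Theta(G') \geq n^{1-b-o(1)}.\)
\end{proposition}

\subsection*{Proof of Theorem~\ref{thm_shapes}}
Part~(a) uses the two arguments of~\cite{ganesan}. For part~(b) we combine one graph from Theorem~\ref{thm_codes} for each point of a fine grid in~\((0,1].\) The primes are shared between these graphs in such a way that a code gains nothing by mixing them.

\noindent\emph{Proof of~(a)}: Clearly~\(\xi_G\) is nondecreasing. Let~\(\gamma<\gamma'\) and~\(r' := \lfloor \gamma r/\gamma'\rfloor.\) Fixing the letters in~\(r-r'\) positions and using~\(\lceil \gamma'r'\rceil \leq \lceil \gamma r\rceil,\) we get
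\[\alpha\big(G(r,\lceil \gamma r\rceil)\big) \leq n^{r-r'}\,\alpha\big(G(r',\lceil \gamma'r'\rceil)\big).\]
Letting~\(r \rightarrow \infty\) gives~\(\xi_G(\gamma)/\gamma \geq \xi_G(\gamma')/\gamma'.\)

The average size of a closed neighbourhood in~\(G(r,k)\) is~\(\sum_{j \leq k} \binom{r}{j}d_{av}^j,\) which is at most~\(2^rd_{av}^k\) since~\(d_{av} \geq 1.\) Tur\'an's theorem gives~\(\Theta_\gamma(G) \geq n/(2d_{av}^{\gamma}),\) and hence~\(\xi(\gamma) \leq \beta\gamma.\)~\(\qed\)

\noindent\emph{Construction of the graphs in~(b)}: Put~\(\phi := \xi/\beta\) and~\(\phi(0) := 0.\) The hypotheses give
\begin{equation}\label{phi_bds}
\frac{\gamma}{2} \leq \phi(\gamma) \leq \gamma, \qquad 0 \leq \phi(\gamma')-\phi(\gamma) \leq \gamma'-\gamma \quad \text{ for } \gamma \leq \gamma'.
\end{equation}
Fix a small~\(\epsilon>0\) and an integer~\(K \geq \epsilon^{-3},\) and take~\(N,C,M\) from Theorem~\ref{thm_codes}. These stay fixed while~\(m \rightarrow \infty.\) Recall that~\(q = N^m\) and~\(v = q^M.\)

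We first choose a~\(Cm\)-dissociated set of~\(K^2\) distinct primes
\[p_{s,x}, \qquad 1 \leq s \leq K, \quad x \in \mathbb{Z}_K,\]
in the interval~\([m^{1-\kappa},2m^{1-\kappa}],\) where~\(\kappa := 1/(2K^2).\) It suffices that they satisfy no nontrivial linear relation with integer coefficients of absolute value at most~\(Cm^{\kappa}.\) If they are chosen one at a time, then each must avoid at most~\((2Cm^{\kappa}+1)^{K^2} = O(\sqrt{m})\) values. Since~\(\kappa<\frac{1}{2},\) the interval contains enough primes for large~\(m.\)

For each of these primes~\(p\) and all large~\(m,\) we have
\begin{equation}\label{rank}
\alpha\big(\Lambda(\{p\})^w\big) \leq q^{\epsilon w} \quad \text{ for all } w \geq 1.
\end{equation}
This is the rank argument of~\cite{haemers,fw,alon}. Over~\(\mathbb{F}_p,\) the matrix with entries~\(1-\|\mathbf{x}-\mathbf{y}\|^{2(p-1)}\) has ones on the diagonal and zeros at distinct nonadjacent vertices. Its columns are polynomials in~\(\mathbf{x}\) of degree less than~\(2p,\) so its rank is at most~\((m+1)^{2p} \leq q^{\epsilon}.\) A stable set of~\(\Lambda(\{p\})^w\) indexes an identity submatrix of its~\(w^{th}\) tensor power, which proves~(\ref{rank}).

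For~\(1 \leq h \leq K\) let~\(t_h := \lceil K\phi(h/K)\rceil.\) By~(\ref{phi_bds}), the pair~\((h,t_h)\) satisfies~(\ref{kht}). This is where we need~\(\xi(1) \geq \beta/2.\) Let~\(T_h\) be the corresponding set~\(T,\) and apply the construction~(\ref{hi_def}) with
\[P_x := \{p_{s,x} : s \leq h\}, \qquad P_* := \{p_{s,x} : s>h,\ x \in \mathbb{Z}_K\}.\]
We call the resulting graph~\(H_i^{M/(2h)}\) a \emph{cluster of type}~\((h,i).\) It is a product of~\(M\) pieces and has~\(v\) vertices. The fraction of its pieces whose prime set contains~\(p_{s,x}\) equals
\begin{equation}\label{weights}
\left\{
\begin{array}{cl}
t_h/h & \text{ if } h<s,\\
1 & \text{ if } h \geq s \text{ and } i \in T_h+x,\\
0 & \text{ if } h \geq s \text{ and } i \notin T_h+x.
\end{array}
\right.
\end{equation}

Take~\(R := \lceil v^{1/\beta-1}\rceil\) disjoint clusters of each of the~\(K^2\) types. For each cluster add a new vertex, its \emph{hub}, adjacent to the whole cluster, and join the hubs in a path. The resulting graph~\(G\) is connected and has~\(n = RK^2(v+1)\) vertices. As~\(m \rightarrow \infty,\)
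\begin{equation}\label{sizes}
v = n^{\beta+o(1)}, \qquad Rv = n^{1+o(1)}.
\end{equation}

We have~\(\Delta \leq v+2.\) By~(\ref{weights}), the pieces of any one cluster have a prime in common, so by~(\ref{rank}) each cluster has independence number at most~\(v^{\epsilon}.\) Therefore~\(\alpha(G) \leq RK^2v^{\epsilon},\) and Tur\'an's theorem gives~\(d_{av}+1 \geq v^{1-\epsilon}.\) For~\(\epsilon<\eta\) and large~\(m,\) the degrees are as claimed.

\vspace{0.1in}
\noindent\emph{Proof of the lower bound in~(\ref{shape_bds})}: Given~\(\gamma,\) let~\(h\) be the least integer with~\(h/K>\gamma+\epsilon,\) or let~\(h := K\) if that integer exceeds~\(K.\) By~(\ref{phi_bds}),
\[\frac{t_h}{K} \leq \phi(\gamma)+\epsilon+\frac{2}{K} \leq \phi(\gamma)+3\epsilon.\]
The clusters of types~\((h,i),\) \(i \in \mathbb{Z}_K,\) form~\(R\) copies of the graph in Theorem~\ref{thm_codes}, with no edges between different copies. Given a code for that graph, we may choose the copy freely in every position. Hence
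\begin{equation}\label{low}
\liminf_{r \rightarrow \infty} a_r(G,\gamma) \geq R\,v^{1-\phi(\gamma)-8\epsilon}.
\end{equation}
By~(\ref{sizes}), this gives the lower bound for all~\(\gamma\) once~\(8\epsilon<\eta\) and~\(m\) is large.~\(\qed\)

\noindent\emph{Proof of the upper bound in~(\ref{shape_bds})}: We show that for all~\(r\) and~\(\gamma,\)
\begin{equation}\label{up}
a_r(G,\gamma) \leq 2RK^2\,v^{1-\phi(\gamma)+2\epsilon}.
\end{equation}
Let~\(s := \lfloor \gamma K\rfloor.\) If~\(s=0,\) then~\(\phi(\gamma) \leq \epsilon\) and~(\ref{up}) follows from~\(a_r \leq n.\) Suppose that~\(s \geq 1\) and put
\[k := \lceil \gamma r\rceil, \qquad \lambda := \frac{\phi(s/K)}{s/K} \leq 1.\]

Take a stable set of~\(G(r,k).\) Divide it into at most~\((2RK^2)^r\) classes by recording, at every position, the cluster used and whether the letter is its hub. Fix a class~\({\cal C}.\) At a hub position all words of~\({\cal C}\) agree, so we may replace the hub by a fixed vertex of its cluster. The class keeps its size and remains stable. Each position now has a type, and each word consists of~\(rM\) pieces.

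For~\(x \in \mathbb{Z}_K\) give each position the \emph{weight}~(\ref{weights}). Consider a position of type~\((h,i).\) If~\(h<s,\) then since~\(\phi(\gamma)/\gamma\) is nonincreasing, its weight for every~\(x\) is
\[\frac{t_h}{h} \geq \frac{\phi(h/K)}{h/K} \geq \lambda \geq \phi(s/K).\]
If~\(h \geq s,\) then its weight is zero or one, and since~\(\phi\) is nondecreasing, the average over~\(x\) is~\(t_h/K \geq \phi(s/K).\) So we may fix~\(x\) for which the total weight of all positions is at least~\(\phi(s/K)r.\) Moreover, every nonzero weight is at least~\(\lambda.\)

Select the~\(k\) heaviest positions. If one of them has weight zero, then together they carry all the weight. Otherwise they carry at least~\(\lambda k \geq \phi(s/K)r.\) In both cases the number~\(w\) of pieces at selected positions whose prime set contains~\(p_{s,x}\) satisfies
\[w \geq \phi(s/K)\,rM.\]

Fix the values of the other~\(rM-w\) pieces. The words of~\({\cal C}\) with these values differ only in the~\(k\) selected positions, so they give a stable set of~\(\Lambda(\{p_{s,x}\})^w.\) By~(\ref{rank}) and~(\ref{phi_bds}),
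\[\#{\cal C} \leq q^{rM-w}q^{\epsilon w} \leq v^{r(1-(1-\epsilon)\phi(s/K))} \leq v^{r(1-\phi(\gamma)+2\epsilon)}.\]
Summing over the classes proves~(\ref{up}). Together with~(\ref{sizes}), this gives the upper bound in~(\ref{shape_bds}).~\(\qed\)

\subsection*{Proof of Proposition~\ref{prop_thr}}
Remove disjoint stable sets of size~\(\lceil n^{\epsilon}\rceil\) from~\(G\) for as long as possible. Let~\(w\) be their number, let~\(V_1\) be their union and let~\(G'\) be the remaining graph. Then~\(\alpha(G')<n^{\epsilon}.\)

We first show that~\(V_1\) is small. If~\(w \geq 1,\) then the greedy argument gives a~\(w\)-ary code of length~\(r,\) Hamming distance more than~\(\lceil ar\rceil\) and size at least~\(2^{-r}w^{r-\lceil ar\rceil}.\) Replacing each symbol by an arbitrary vertex of the corresponding stable set, we get
\[\Theta_a(G) \geq \frac{1}{2}\lceil n^{\epsilon}\rceil w^{1-a} \geq \frac{1}{2}\,n^{\epsilon a}(\#V_1)^{1-a}.\]
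Since~\(\Theta_a(G) = n^{1-a+o(1)},\) it follows that~\(\#V_1 \leq n^{1-\epsilon a}\) for large~\(n.\)

Let~\(\gamma_0 := a/b<1,\) so that~\(\xi(\gamma_0) = a.\) For each graph of the sequence choose a large~\(r\) and a stable set of size at least~\(n^{(1-a-o(1))r}\) in~\(G(r,k),\) where~\(k := \lceil \gamma_0r\rceil.\) At the cost of a factor~\(2^r,\) we may assume that all its words have their letters from~\(V_1\) in exactly the same set~\(Y\) of positions.

Put~\(y := \min(\#Y,r-k)\) and choose~\(r-k\) positions, of which~\(y\) lie in~\(Y.\) Fixing the most popular values in these positions leaves a stable set of~\(G^k\) of size at least
\[n^{(1-a-o(1))r-(r-k)+\epsilon ay} \geq n^{(1-b)k+\epsilon ay-o(r)},\]
where we used~\(ar \leq bk.\) This size is at most~\(\Theta(G)^k = n^{(1-b+o(1))k},\) so~\(y = o(r).\) In particular~\(y<r-k,\) which means that all positions of~\(Y\) were fixed. The remaining stable set therefore lies in~\((G')^k,\) and so~\(\Theta(G') \geq n^{1-b-o(1)}.\)~\(\qed\)

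\end{document}
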